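# Short Proofs for the Price of Total Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Hajiaghayi, Ligett and Roth showed that in several classes of games, regret-minimizing play meets the same worst-case guarantees as Nash equilibrium. We give a simpler, self-contained proof, with the same constants and the same tolerance for Byzantine players. The Hotelling bound takes one line of inequalities. The two-link bound needs no collision probabilities. The bound for load balancing with sum cost needs neither an imported lemma nor bounded speeds, and it improves to the sharp value $1+(n-1)/k$. For linear congestion games, an identity replaces the case check. For valid games we keep the known smoothness argument, which we have not been able to shorten.

## 1 Introduction

Selfish agents who interact repeatedly may never settle into an equilibrium, so a designer needs guarantees that hold while they are still learning. How much harder are such guarantees to prove?

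Blum, Hajiaghayi, Ligett and Roth [2] proved the guarantees listed below, in most cases by carrying an existing equilibrium analysis through a sum over time. We show that much of this work can be omitted. Each upper bound comes from testing low regret against one deviation and evaluating that deviation directly.

### 1.1 Regret minimization and the price of total anarchy

A player has low regret if no fixed action would have served her much better than the actions she took. The *price of total anarchy* compares the optimum with the worst long-run outcome among such players. The main result of [2], announced in its introduction and proved in its Sections 3–5, has five parts. Throughout, $k$ is the number of players.

**Theorem 1.1** ([2]). *The price of total anarchy matches the price of anarchy in each of the following classes. Its value is:*

1. *$(2k-2)/k$ in generalized Hotelling games, even with Byzantine players;*
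2. *$2$ in valid games with nondecreasing social utility, even with Byzantine players added;*
3. *$5/2$ in unweighted atomic congestion games with linear latencies and sum social cost;*
4. *$3/2$ on two identical links with makespan social cost;*
5. *$1+o(1)$ on $n$ links with sum social cost, if $k\gg n$ and the ratios of link speeds are bounded.*

*For makespan on $n$ identical links, by contrast, it is $\Omega(\sqrt n)$.*

### 1.2 Related work: Price of anarchy

The equilibrium versions of parts 2–5 are due respectively to Vetta [11]; to Awerbuch, Azar and Epstein [1] and Christodoulou and Koutsoupias [4]; to Koutsoupias and Papadimitriou [6]; and to Suri, Tóth and Zhou [10].

The simplest earlier proofs we know of parts 2 and 3 are Roughgarden's smoothness arguments [9]. They let each player deviate to her part of an optimal profile and add the resulting inequalities. For parts 1, 4 and 5 we know of nothing simpler than the proofs in [2].

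### 1.3 Related work: Correlated equilibria

We use the standard observation that a random round of low-regret play is an approximate coarse correlated equilibrium [8, 9]. Our upper bounds never assume that the players randomize independently, so they also hold for correlated equilibria. For part 3, that case was first proved in [3].

### 1.4 Our results

We prove all of Theorem 1.1 without invoking any lemma from the works above.

In Section 3 we treat Hotelling games. The proof in [2] defines an error term for each pair of rounds, proves a pairing lemma by a random replacement experiment, and cancels the errors in a double sum. We keep its idea of a game with $2k-2$ players and remove all three steps: two identically distributed teams each expect half of the total. We also show that the $(2k-2)$-player game cannot be avoided.

In Section 4 we treat valid games. The argument is that of [11, 9], and we claim no simplification over [9].

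In Section 5 we treat congestion games. For part 3 the gain is small: one identity certifies the integer inequality of [4]. Parts 4 and 5 have separate proofs in [2], and we derive both from a deviation to a random link. In part 4, a comparison of two loads replaces the pairwise collision calculation of [6, 2]. In part 5, we drop the deviation to the optimum, the technical lemma of [10], and the hypothesis on speeds.

## 2 Preliminaries

Player $i$ has a finite action set and a utility or cost $\alpha_i$. The social objective is $\gamma$, its optimal value is $\mathbf{OPT}$, and $\Omega=(\sigma_1,\dots,\sigma_k)$ is an optimal profile. We write $A\oplus b_i$ for the profile $A$ with player $i$'s action replaced by $b_i$.

Given $T$ rounds of play, let $A=(a_1,\dots,a_k)$ be the profile played in a uniformly random round. Expectations over $A$ are then expected time averages. If player $i$ has expected regret at most $\epsilon$, then for every fixed action $b_i$,

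$$
\begin{aligned}
E\,\alpha_i(A)&\ge E\,\alpha_i(A\oplus b_i)-\epsilon &&\text{for utilities},\\
E\,\alpha_i(A)&\le E\,\alpha_i(A\oplus b_i)+\epsilon &&\text{for costs}.
\end{aligned}\tag{1}
$$

By averaging, (1) also holds for a random action $b_i$ independent of $A$. We assume (1) for all players except the Byzantine ones, whose behavior is arbitrary.

The price of total anarchy is the worst ratio between the value of such play and $\mathbf{OPT}$ as $\epsilon\to0$, oriented to be at least $1$. A repeated Nash equilibrium has vanishing regret. So an upper bound from (1), together with one equilibrium attaining it, determines both prices for a class of games.

## 3 Hotelling games

### 3.1 Definition and price of anarchy

In the basic game, $k\ge2$ sellers choose vertices of a graph. Each of $n$ tourists follows a path and buys at the first occupied vertex, whose sellers share the sale equally.

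A *generalized Hotelling game* is a symmetric game, defined for any number of players, with the two properties below. Here $u(a;B)$ is the payoff of action $a$ against the multiset $B$ of the other actions, and sums count multiplicity.

- **Constant sum:** $\sum_{a\in Z}u(a;Z-a)=n$ for every nonempty multiset $Z$.
- **Monotone:** $u(a;B)\ge u(a;B')$ whenever $B\subseteq B'$.

The value of play is $\min_i E\,\alpha_i(A)$, taken over the regret-minimizing players, and $\mathbf{OPT}=n/k$.

*Remark.* The definitions in [2] take the minimum inside each round, but the proof there bounds the minimum of the time averages, as ours does. This reading is necessary: in the rotating example of [2, Theorem 3.7], some seller earns a negligible share in every round.

For the lower bound, take the complete graph on $n=k-1$ vertices. One tourist starts at each vertex and follows a path through all of them. Put two sellers on one vertex and one seller on each other vertex. A lone seller earns $1$; after moving she would share at most two tourists and earn at most $1$. A paired seller earns $1/2$ wherever she goes. This is an equilibrium of value $1/2=n/(2k-2)$.

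### 3.2 Price of total anarchy

**Theorem 3.1.** *In a generalized Hotelling game, a player $i$ with regret at most $\epsilon$ has $E\,\alpha_i(A)\ge n/(2k-2)-\epsilon$, whatever the other players do.*

*Proof.* Let $Y$ consist of the $k-1$ actions of her opponents in $A$. Let $X$ be distributed as $Y$ and independent of $A$. Applying (1) to each action in $X$, and then monotonicity, gives

$$
(k-1)\bigl(E\,\alpha_i(A)+\epsilon\bigr)\ \ge\ E\sum_{a\in X}u(a;Y)\ \ge\ E\sum_{a\in X}u(a;X+Y-a)\ =\ \frac n2 .
$$

The last sum is the total payoff of team $X$ in the game $X+Y$. The two teams' totals add to $n$ and have the same distribution, which gives the equality. $\square$

This proves part 1.

### 3.3 Fewer players do not suffice

The proof uses a game with $2k-2$ players to study one with $k$. Any proof of Theorem 3.1 from these axioms must use at least that many.

**Proposition 3.2.** *For each $k\ge3$, Theorem 3.1 fails if the axioms are assumed only for games with at most $2k-3$ players.*

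Nothing else depends on this proposition, and its proof is in the appendix.

## 4 Valid games

### 4.1 Definitions and price of anarchy

Players choose feasible subsets of disjoint ground sets, and we identify a profile with the union of its actions. Write $A_{-i}=A\setminus a_i$. The game is *valid* if $\gamma$ is submodular, meaning $\gamma(P)+\gamma(Q)\ge\gamma(P\cup Q)+\gamma(P\cap Q)$, and every profile satisfies

$$
\alpha_i(A)\ge\gamma(A)-\gamma(A_{-i}),\qquad \sum_i\alpha_i(A)\le\gamma(A).\tag{2}
$$

For the lower bound, take two unit markets and let $\gamma$ count the markets served. Player 1 may serve either market and collects its whole value. Player 2 may serve only the first, and collects its value when she is alone there. Both serving the first market is an equilibrium of value $1$, while $\mathbf{OPT}=2$.

### 4.2 Price of total anarchy

Let $d_i=\gamma(A_{-i}\cup(a_i\cap\sigma_i))-\gamma(A_{-i})$.

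**Theorem 4.1.** *In a valid game, $E\bigl[\gamma(A\cup\Omega)+\sum_i d_i\bigr]\le 2E\,\gamma(A)+k\epsilon$.*

*Proof.* Put $U_i=A\cup\sigma_1\cup\dots\cup\sigma_i$, with $U_0=A$. The sets $A\oplus\sigma_i$ and $U_{i-1}$ have union $U_i$ and intersection $A_{-i}\cup(a_i\cap\sigma_i)$. By (2) and submodularity,

$$
\alpha_i(A\oplus\sigma_i)\ \ge\ \gamma(A\oplus\sigma_i)-\gamma(A_{-i})\ \ge\ \gamma(U_i)-\gamma(U_{i-1})+d_i .
$$

Sum over $i$ and take expectations. The right side telescopes to $E[\gamma(A\cup\Omega)-\gamma(A)+\sum_i d_i]$. The left side is at most $E\,\gamma(A)+k\epsilon$ by (1) and (2). $\square$

**Corollary 4.2.** *If $\gamma$ is nondecreasing, then $\mathbf{OPT}\le2E\,\gamma(A)+k\epsilon$. This remains true when Byzantine players are added, with $\mathbf{OPT}$ the optimum for the original $k$ players.*

*Proof.* Include the Byzantine actions in $A$. All payoffs are nonnegative by (2), so $\sum_{i\le k}\alpha_i(A)\le\gamma(A)$ and the preceding proof applies unchanged. Finally, $d_i\ge0$ and $\gamma(A\cup\Omega)\ge\mathbf{OPT}$. $\square$

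This proves part 2.

*Remark.* Theorem 4.1 also gives the refined bound of [2, Theorem 4.3], which has two correction sums. The second telescopes to $\gamma(A\cup\Omega)-\mathbf{OPT}$. The first equals $\sum_i d_i$ when each $a_i$ is equal to or disjoint from $\sigma_i$, which is when the discrete derivatives in that statement are defined. For nondecreasing $\gamma$, it is at most $\sum_i d_i$ however the actions overlap.

## 5 Atomic congestion games

### 5.1 Linear latencies with sum social cost

Each player chooses a feasible set of facilities. A facility $e$ with $x$ users charges each of them $f_e(x)=c_ex+b_e$, where $c_e,b_e\ge0$. The social cost is $\gamma=\sum_i\alpha_i$.

The lower bound comes from [4]. Take three players and six facilities $g_i,h_i$, with indices modulo $3$ and latency $f(x)=x$. Player $i$ chooses $\{g_i,h_i\}$ or $\{g_{i+1},h_{i-1},h_{i+1}\}$. If all take the first option, each pays $2$. If all take the second, each pays $5$ and would still pay $5$ after switching.

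**Theorem 5.1.** $E\,\gamma(A)\le\frac52\mathbf{OPT}+\frac32k\epsilon$.

*Proof.* Since $\binom z2=z(z-1)/2\ge0$ for every integer $z$, all integers $x,y$ satisfy

$$
x^2+5y^2-3y(x+1)=\binom{x-y}2+\binom{2y-x}2+5\binom y2\ \ge\ 0 .
$$

For $x,y\ge0$ we also have $3y\le x+5y$, so $3yf_e(x+1)\le xf_e(x)+5yf_e(y)$. Let $x_e$ and $y_e$ be the loads in $A$ and $\Omega$. Summing (1) over the deviations $\sigma_i$ gives

$$
E\,\gamma(A)-k\epsilon\ \le\ E\sum_e y_ef_e(x_e+1)\ \le\ \tfrac13E\,\gamma(A)+\tfrac53\mathbf{OPT}.\qquad\square
$$

This proves part 3.

### 5.2 Parallel links with makespan social cost

Now player $i$ places a job of weight $w_i$ on one of $n$ links. Link $e$ has speed $\pi_e$, and its users each pay $l_e/\pi_e$, where $l_e$ is their total weight. Put $W=\sum_iw_i$ and $\Pi=\sum_e\pi_e$.

Let player $i$ deviate to link $e$ with probability $\pi_e/\Pi$. If $l_e^{-i}$ denotes the load due to the other players, (1) gives

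$$
E\,\alpha_i(A)-\epsilon\ \le\ E\sum_e\frac{\pi_e}{\Pi}\cdot\frac{l_e^{-i}+w_i}{\pi_e}\ =\ \frac{W+(n-1)w_i}{\Pi}.\tag{3}
$$

For Nash equilibria, this averaging over links goes back to [6].

In the rest of this subsection all speeds are $1$ and $\gamma$ is the largest load. Two unit jobs choosing independently and uniformly between two links form an equilibrium of cost $3/2$, while $\mathbf{OPT}=1$.

**Theorem 5.2.** *On two identical links, $E\,\gamma(A)\le\frac32\mathbf{OPT}+\epsilon$.*

*Proof.* In each outcome call the less loaded link *light*, breaking ties arbitrarily. Let $i$ be the player least likely to be on the light link, and let $p$ be that probability. Note that $W\le2\,\mathbf{OPT}$ and $w_i\le\mathbf{OPT}$.

If $p\ge1/4$, the light link has expected load at least $W/4$, so $E\,\gamma(A)\le\frac34W\le\frac32\mathbf{OPT}$.

Suppose $p<1/4$. On the heavy link, player $i$ pays exactly the makespan. On the light link she pays at least $w_i$, while the makespan is at most $W-w_i$. Hence, using (3),

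$$
E\,\gamma(A)\ \le\ E\,\alpha_i(A)+p(W-2w_i)\ \le\ \bigl(\tfrac12+p\bigr)W+\bigl(\tfrac12-2p\bigr)w_i+\epsilon\ \le\ \tfrac32\mathbf{OPT}+\epsilon.\qquad\square
$$

This proves part 4. The threshold and the final linear combination also appear in [6, 2], where they are reached through the probabilities that pairs of jobs collide.

The next example is a symmetrized form of the one in [2].

**Theorem 5.3.** *On $n$ identical links, the price of total anarchy is at least $\lfloor\sqrt n\rfloor$.*

*Proof.* Take $n$ unit jobs, so that $\mathbf{OPT}=1$, and let $r=\lfloor\sqrt n\rfloor$. Cycle through all assignments in which $r$ jobs share a link and every other job is alone. By symmetry, each player's average cost over a cycle is $1+(r^2-r)/n$. Any fixed link would cost her $1+(n-1)/n$, which is no less. So no player has positive regret in the limit, yet the makespan is always $r$. $\square$

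### 5.3 Parallel links with sum social cost

As in the proof of [2, Theorem 5.6], jobs now have unit weight, speeds may differ, and $\gamma=\sum_i\alpha_i=\sum_e l_e^2/\pi_e$.

**Theorem 5.4.** *For arbitrary speeds, $E\,\gamma(A)\le\bigl(1+\frac{n-1}k\bigr)\mathbf{OPT}+k\epsilon$.*

*Proof.* Summing (3) gives $E\,\gamma(A)\le k(k+n-1)/\Pi+k\epsilon$. By Cauchy–Schwarz, every assignment has $k^2=(\sum_el_e)^2\le\Pi\sum_el_e^2/\pi_e$, so $\mathbf{OPT}\ge k^2/\Pi$. $\square$

This proves part 5 and completes Theorem 1.1. When the links are identical and $n$ divides $k$, independent uniform play is an equilibrium with ratio exactly $1+(n-1)/k$. For mixed equilibria on identical links, this value appears in Lücking et al. [7].

## 6 Conclusions

Three deviations give all five upper bounds: a player's part of the optimum, an opponent's action from an independent round, and a random link. The first is the basis of smoothness. The other two make no reference to the optimum, and their value can be read off from a conserved total, either sales or weight.

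## A Proofs

Games that reward the majority are a familiar obstacle to securing a fair share; see [5]. We use one that is adjusted to be monotone.

*Proof of Proposition 3.2.* Let $n=1$ and $m=k-1\ge2$. Take $N$ actions and at most $2m-1$ players. For a small $\eta>0$, set

$$
\delta(p)=\begin{cases}\dfrac1{2p}&\text{if }p<m,\\[2mm] \dfrac1{2p}-\eta&\text{if }p\ge m.\end{cases}
$$

Suppose one action is chosen by exactly $p$ *insiders*, and there are $q<p$ other players, the *outsiders*. Pay each outsider $\delta(p)$ and each insider $(1-q\delta(p))/p$. If no action has a strict majority, pay everyone equally. The insider and outsider formulas remain correct when $q=p$, since then $p<m$ and both equal $1/(2p)$.

This game is symmetric and constant sum. To check monotonicity, remove one player.

- Removing an outsider when $q\le p$ leaves the other outsiders' payoffs unchanged and helps the insiders, since $\delta(p)>0$ for small $\eta$.
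- Removing an insider when $q<p$ helps the outsiders, since $\delta$ is decreasing. At $\eta=0$ an insider earns $1/p-q/(2p^2)$, which is strictly decreasing in $p$ for $p\ge q$. There are finitely many pairs $(p,q)$, so the remaining insiders also gain for small $\eta$.
- In every other case there is no strict majority before or after the removal, and the equal shares grow.

Now let the $m$ opponents all play the same action, cycling through the $N$ choices. Over a cycle, every fixed action earns on average

$$
\frac1{Nk}+\Bigl(1-\frac1N\Bigr)\Bigl(\frac1{2m}-\eta\Bigr),
$$

which is less than $1/(2m)$ for large $N$. A player who never changes her action therefore has vanishing regret and earns less than $n/(2k-2)$. $\square$
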